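\documentclass[3p,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\qm}{\mathbf{qmodule}}
\newcommand{\mL}{\mathscr{L}}
\newcommand{\mP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}
\title{On semidefinite approximations of semi-infinite systems of convex
polynomial inequalities: an elementary proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\K=\{x\in\RR^m\mid p(x,y)\ge 0,\ \forall y\in S\}$ be compact, where the
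polynomial $p$ is concave in $x$ and $S$ is a compact basic semialgebraic set.
Guo and Sun constructed semidefinitely representable sets $\Lambda_{r,t}$ which
converge to $\K$ under the Slater and Archimedean conditions. We give a short
proof of their theorem. Its main step is an approximate Jensen inequality for
truncated positive functionals, derived from the Cauchy--Schwarz inequality and
Chebyshev polynomials in one variable. No Lagrange duality, representing
measure or perturbation theorem is needed. The proof also shows that
$\Lambda_{r,t}$ lies within distance $O(\log r/r)$ of $\K$, uniformly in $t$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
A polynomial $p\in\RR[x,y]$ in $x=(x_1,\ldots,x_m)$ and $y=(y_1,\ldots,y_n)$
defines the semi-infinite system
\begin{equation}\label{eq::K}
\K:=\{x\in\RR^m\mid p(x,y)\ge 0,\ \ \forall y\in S\}
\end{equation}
over the index set
\[
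S:=\{y\in\RR^n\mid g_1(y)\ge 0,\ldots,g_s(y)\ge 0\},\qquad g_j\in\RR[y].
\]
When $p(\cdot,y)$ is concave for each $y\in S$, the set $\K$ is closed and
convex. One would then like to describe it, at least approximately, by a
{\itshape semidefinite representation}, that is, as a projection of the
solution set of a linear matrix inequality.

Convex semialgebraic sets need not have exact representations of this kind
\citep{Scheiderer}. For finitely many constraints, approximate ones were
constructed by \citet{LasserreSDr} and \citet{GPT}. For the system
\eqref{eq::K}, \citet{GuoSun} introduced sets $\Lambda_{r,t}$, where $r$ bounds
degrees in $x$ and $t$ bounds degrees in $y$. Their main result
\citep[Theorem 3.7]{GuoSun} is that these sets converge to $\K$. Related
hierarchies were later studied by \citet{GuoJiao} and \citet{GuoZhang}.

The hard part of that result is to show that $\Lambda_{r,t}$ lies in a small
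neighborhood of $\K$ when $r$ is large. Guo and Sun separate a point from $\K$
by a linear function, reduce to finitely many constraints, and obtain a
nonnegative Lagrangian by duality. They make it a sum of squares by the
perturbation theorem of \citet{LN}, which rests on semidefinite duality and a
multivariate moment theorem. To choose $r$ independently of the point, they
bound the multipliers and invoke a uniform version of the perturbation theorem,
proved in \citet[Section 3.3]{LN} with real closed fields and ultrapowers. For
the opposite inclusion they use the degree bound of \citet{NS}.

The present paper contributes the following.
\begin{enumerate}
\item[(i)] We prove the whole theorem by a direct argument (Theorem
\ref{th::main}). The functionals defining $\Lambda_{r,t}$ have norm $O(D^2)$ on
polynomials of degree $D\le r/2^m$, with respect to the supremum norm on a cube
(Lemma \ref{lem::growth}). Applying this to an $N$-th power and taking $N$-th
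roots brings the norm close to $1$ in any fixed degree. Jensen's inequality
then holds up to a small error, so the points of $\Lambda_{r,t}$ nearly satisfy
all constraints at once. This part is proved from scratch. The opposite
inclusion needs only the qualitative Putinar theorem, at finitely many points.
\item[(ii)] The same argument gives the rate $O(\log r/r)$ for the first
inclusion (Remark \ref{rk::rate}). It also gives the convergence of the moment
relaxations for minimizing a convex polynomial over $\K$, however the two
indices tend to infinity (Corollary \ref{cor::opt}).
\end{enumerate}

Section \ref{sec::pre} fixes notation and recalls the classical facts we use.
Section \ref{sec::main} contains the proof and compares it with earlier work.
Section \ref{sec::opt} treats the optimization problem.

\section{Notation and Preliminaries}\label{sec::pre}
We write $\RR[x]_k$ for the polynomials of total degree at most $k$,
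$(\RR[x]_k)^*$ for the dual space, and $\bB$ for the closed Euclidean unit ball
of $\RR^m$. ``Sum of squares'' is abbreviated to s.o.s. Put
\[
\bQ:=[-2,2]^m\qquad\text{and}\qquad \Vert h\Vert:=\max_{x\in\bQ}|h(x)|.
\]
For a functional $\mL$, let $\mL(x):=(\mL(x_1),\ldots,\mL(x_m))$. In the
expression $\mL(p(x,y))$ the functional acts on $x$ only, so the result lies in
$\RR[y]$. Convergence of sets refers to the Hausdorff distance.

For $r\ge 1$, define
\[
\mP_r:=\bigl\{\mL\in(\RR[x]_{2r})^*\ \big|\ \mL(1)=1,\ \
\mL(q^2)\ge 0\ \ \forall q\in\RR[x]_r,\ \
\mL(x_j^{2r})\le 1\ \ \forall j\bigr\}.
\]
For $\mL\in\mP_r$ the form $(a,b)\mapsto\mL(ab)$ is positive semidefinite, so
it satisfies the Cauchy--Schwarz inequality
\begin{equation}\label{eq::CS}
\mL(ab)^2\le\mL(a^2)\,\mL(b^2),\qquad a,b\in\RR[x]_r.
\end{equation}
Recall also that a univariate polynomial which is nonnegative on $\RR$ is
s.o.s. Applied to $1+z^{2r}-z^2$, this gives
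$\mL(x_j)^2\le\mL(x_j^2)\le 2$. In particular, $\mL(x)\in\bQ$.

Let $C_k$ be the Chebyshev polynomial of degree $k$ for the interval $[-2,2]$.
It satisfies
\[
C_k(w+w^{-1})=\tfrac12(w^k+w^{-k}),\qquad C_k(2\cos\theta)=\cos k\theta.
\]
Thus $|C_k|\le 1$ on $[-2,2]$. A real $z$ with $|z|>2$ equals $w+w^{-1}$ for a
real $w$ with $1<|w|<|z|$, and then $|C_k(z)|\le|z|^k$. Hence
$1+z^{2r}-C_k(z)^2$ is nonnegative on $\RR$ for $k\le r$. It is therefore
s.o.s, and
\begin{equation}\label{eq::cheb}
\mL\bigl(C_k(x_j)^2\bigr)\le 2\qquad
\text{for }\mL\in\mP_r,\ \ 0\le k\le r,\ \ 1\le j\le m.
\end{equation}

Finally, let $G:=\{g_1,\ldots,g_s\}$, $g_0:=1$ and
\[
\qm_t(G):=\Bigl\{\sum_{j=0}^s\sigma_jg_j\ \Big|\ \sigma_j\in\RR[y]
\text{ is s.o.s},\ \deg(\sigma_jg_j)\le 2t\Bigr\}.
\]
These polynomials are nonnegative on $S$. The union $\qm(G)$ over all $t$ is
called {\itshape Archimedean} if it contains some $\psi$ for which
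$\{y\mid\psi(y)\ge0\}$ is compact.

\begin{theorem}[\citealp{Putinar}]\label{th::Putinar}
If $\qm(G)$ is Archimedean, then it contains every polynomial that is strictly
positive on $S$.
\end{theorem}

\section{Approximate semidefinite representations of $\K$}\label{sec::main}

\subsection{An approximate Jensen inequality}
We begin with a crude bound. For convergence, all that matters is that it grows
subexponentially in the degree.

\begin{lemma}\label{lem::growth}
Let $\mL\in\mP_r$, $0\le j\le m$ and $D\in\N$ with $2^jD\le r$. Every
$h\in\RR[x_1,\ldots,x_j]$ of degree at most $D$ satisfies
\[
|\mL(h)|\le 32(D+1)^2\Vert h\Vert.
\]
\end{lemma}
\begin{proof}
We use induction on $j$, for all $D$ at once. If $j=0$, then $h$ is constant
and the claim is clear. Let $j\ge1$ and $\Vert h\Vert=1$. Expand $h$ in its
last variable:
\[
h=2\sum_{k=0}^D h_k\,C_k(x_j),\qquad
h_k\in\RR[x_1,\ldots,x_{j-1}],\quad\deg h_k\le D.
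\]
By orthogonality of the cosines,
\[
h_k=\frac1\pi\int_0^\pi h(x_1,\ldots,x_{j-1},2\cos\theta)\cos k\theta\,
\mathrm{d}\theta\qquad(k\ge1),
\]
and the same formula with $k=0$ gives $2h_0$. So $\Vert h_k\Vert\le1$ for all
$k$. Since $2^{j-1}\cdot 2D\le r$, the induction hypothesis yields
$\mL(h_k^2)\le 32(2D+1)^2\le128(D+1)^2$. By \eqref{eq::CS} and
\eqref{eq::cheb},
\[
|\mL(h)|\le 2\sum_{k=0}^D\sqrt{\mL(h_k^2)\,\mL(C_k(x_j)^2)}
\le 2(D+1)\cdot16(D+1).\qedhere
\]
\end{proof}

Fix a degree $d\ge1$. For $r\ge2^md$, let $N$ be the largest of the numbers
$1,2,4,\ldots$ with $2^mNd\le r$, and set
\[
\delta_r:=\bigl(32(Nd+1)^2\bigr)^{1/N}-1.
\]
As $N>r/(2^{m+1}d)$, we have $\delta_r=O(\log r/r)$, with a constant depending
only on $m$ and $d$.

\begin{prop}\label{prop::pos}
Let $r\ge2^md$ and $\mL\in\mP_r$. If $h\in\RR[x]_d$ is nonnegative on $\bQ$,
then $\mL(h)\ge-\delta_r\Vert h\Vert$.
\end{prop}
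\begin{proof}
We may assume $\Vert h\Vert=1$, so that $\Vert1-h\Vert\le1$. Apply the
inequality $\mL(a)^2\le\mL(a^2)$ repeatedly, $\log_2N$ times in all, and then
Lemma \ref{lem::growth} with $j=m$ and $D=Nd$. This gives
\[
|1-\mL(h)|^N\le\bigl|\mL\bigl((1-h)^N\bigr)\bigr|\le32(Nd+1)^2=(1+\delta_r)^N.
\qedhere
\]
\end{proof}

\begin{cor}\label{cor::Jensen}
Let $r\ge2^md$ and $\mL\in\mP_r$. If $f\in\RR[x]_d$ is convex, then
\[
f(\mL(x))\le\mL(f)+\delta_rM(f),\quad\text{where}\quad
M(f):=\max_{x,z\in\bQ}\bigl(f(x)-f(z)-\nabla f(z)^T(x-z)\bigr).
\]
\end{cor}
\begin{proof}
Let $v:=\mL(x)\in\bQ$ and $h(x):=f(x)-f(v)-\nabla f(v)^T(x-v)$. Then
$0\le h\le M(f)$ on $\bQ$ and $\mL(h)=\mL(f)-f(v)$. Apply Proposition
\ref{prop::pos} to $h$.
\end{proof}

\subsection{Convergence of the approximations}
A point $u$ is a {\itshape Slater point} if $p(u,y)>0$ for all $y\in S$.

\begin{assumption}\label{ass}
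The index set $S$ is compact, $p(\cdot,y)$ is concave for each $y\in S$, and a
Slater point exists.
\end{assumption}

Let $\K$ be compact and fix $\tau_\K>0$ with $\K\subseteq\tau_\K\bB$. Let
$d_x$ and $d_y$ be the degrees of $p$ in $x$ and in $y$, and put
\[
\Theta_k(x):=\sum_{j=1}^m\Bigl(\frac{x_j}{\tau_\K}\Bigr)^{2k},\qquad
d_\K:=\max\bigl\{\lceil d_y/2\rceil,\lceil\deg(g_1)/2\rceil,\ldots,
\lceil\deg(g_s)/2\rceil\bigr\}.
\]
From now on, the indices range over the integers $r\ge\lceil d_x/2\rceil$ and
$t\ge d_\K$. The sets of Guo and Sun are
\begin{equation}\label{eq::lambda}
\Lambda_{r,t}:=\left\{\mL(x)\ \left|\ 
\begin{aligned}
&\mL\in(\RR[x]_{2r})^*,\quad\mL(1)=1,\quad
\mL(q^2)\ge0\ \ \forall q\in\RR[x]_r,\\
&\mL(\Theta_k)\le1\ \text{ for }\lceil d_x/2\rceil\le k\le r,\quad
\mL(p(x,y))\in\qm_t(G)
\end{aligned}\right.\right\}.
\end{equation}

\begin{theorem}[{\citealp[Theorem 3.7]{GuoSun}}]\label{th::main}
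Let $\K$ be compact. Then $\Lambda_{r+1,t}\subseteq\Lambda_{r,t}\subseteq
\Lambda_{r,t+1}$ for all $r$ and $t$. Under Assumption \ref{ass}, we also have:
\begin{enumerate}
\item[\upshape(i)] For each $\varepsilon>0$ there is $r(\varepsilon)$ such that
\begin{equation}\label{eq::outer}
\Lambda_{r,t}\subseteq\K+\varepsilon\bB\qquad
\text{for all }r\ge r(\varepsilon)\text{ and all }t.
\end{equation}
If $\qm(G)$ is Archimedean, there is also $t(\varepsilon)$ such that
\begin{equation}\label{eq::inner}
\K\subseteq\Lambda_{r,t}+\varepsilon\bB\qquad
\text{for all }t\ge t(\varepsilon)\text{ and all }r,
\end{equation}
and so $\Lambda_{r,t}\to\K$ as $r,t\to\infty$.
\item[\upshape(ii)] Suppose that every linear $f\in\RR[x]$ has a Lagrangian
\[
L_f(x)=f(x)-\min_{\K}f-\sum_{i=1}^l\lambda_i\,p(x,y^{(i)}),\qquad
\lambda_i\ge0,\quad y^{(i)}\in S,
\]
which is s.o.s. Then $\Lambda_{r,t}\subseteq\K$ for all $r$ and $t$. If in
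addition $\qm(G)$ is Archimedean, then \eqref{eq::inner} holds, and so
$\Lambda_{r,t}\to\K$ as $t\to\infty$ for each fixed $r$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first two inclusions follow by restricting functionals to $\RR[x]_{2r}$
and from $\qm_t(G)\subseteq\qm_{t+1}(G)$.

Let Assumption \ref{ass} hold and fix a Slater point $u$. Since $\K$ is
nonempty and compact, $S\ne\emptyset$ and $d_x\ge1$. After rescaling $x$, we
may assume $\tau_\K=1$. Every $\mL$ in \eqref{eq::lambda} then belongs to
$\mP_r$, because the numbers $\mL(x_j^{2r})$ are nonnegative with sum at most
$1$. It also satisfies $\mL(p(x,y))\ge0$ for $y\in S$.

(i). By compactness of $S$ and $\bQ$,
\[
\rho:=\min_{y\in S}p(u,y)>0\qquad\text{and}\qquad
M:=\sup_{y\in S}M(-p(\cdot,y))<\infty.
\]
Take $d=d_x$ and $r\ge2^md$, and let $v=\mL(x)\in\Lambda_{r,t}$. Corollary
\ref{cor::Jensen}, applied to $-p(\cdot,y)$, gives
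\[
p(v,y)\ge\mL(p(x,y))-\delta_rM\ge-\delta_rM\qquad\text{for all }y\in S.
\]
Put $\lambda:=\delta_rM/\rho$ and $w:=(v+\lambda u)/(1+\lambda)$. By concavity,
$(1+\lambda)p(w,y)\ge-\delta_rM+\lambda\rho=0$ on $S$, so $w\in\K$. Since
$v-w=\lambda(w-u)$ and $u,w\in\bB$,
\begin{equation}\label{eq::rate}
\Vert v-w\Vert_2\le2M\delta_r/\rho.
\end{equation}
This bound tends to $0$ and does not depend on $v$ or $t$, which proves
\eqref{eq::outer}.

Now let $\qm(G)$ be Archimedean. For $z\in\K$ and $0<\theta\le1$, concavity
shows that $(1-\theta)z+\theta u$ is a Slater point. So Slater points are dense
in the compact set $\K$, and $\K\subseteq F+\varepsilon\bB$ for some finite set
$F$ of them. By Theorem \ref{th::Putinar}, there is $t(\varepsilon)\ge d_\K$
with $p(z,y)\in\qm_{t(\varepsilon)}(G)$ for all $z\in F$. As
$\Theta_k(z)\le\Vert z\Vert_2^{2k}\le1$, evaluation at $z\in F$ meets all
conditions in \eqref{eq::lambda} for every $r$ and every $t\ge t(\varepsilon)$.
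Hence $F\subseteq\Lambda_{r,t}$, which proves \eqref{eq::inner}.

(ii). Let $v=\mL(x)\in\Lambda_{r,t}$ and let $f$ be linear. Since $L_f$ is
s.o.s of degree at most $d_x\le2r$,
\[
f(v)-\min_\K f=\mL(L_f)+\sum_{i=1}^l\lambda_i\,\mL(p(x,y^{(i)}))\ge0.
\]
Thus $v$ lies in every closed half-space containing the closed convex set
$\K$, and so $v\in\K$. The remaining assertion follows from \eqref{eq::inner}.
\end{proof}

\begin{remark}\label{rk::rate}
By \eqref{eq::rate}, there is a constant $c$ such that
$\Lambda_{r,t}\subseteq\K+c\,(\log r/r)\,\bB$ for all $r\ge2^md_x$ and all $t$.
Among the constraints $\mL(\Theta_k)\le1$, only the one with $k=r$ was used to
obtain \eqref{eq::rate}.
\end{remark}

\subsection{Further discussion}
We first record where the ingredients come from. The proofs of monotonicity and
of part (ii) are essentially those of \citet{GuoSun}. So is the use of
evaluations at Slater points, where we have only replaced a degree bound by a
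finite cover. The passage from $v$ to $w$ is the error bound of
\citet{Robinson}. Subtracting a tangent plane is how
\citet[Theorem 2.6]{LasserreConvex} proves an exact Jensen inequality for
s.o.s-convex polynomials, and \citet[Theorem 3.1]{GuoJiao} deduce feasibility
from Jensen's inequality when $\mL$ has a representing measure.

Repeated squaring is a classical device in the theory of positive functionals;
see \citet{IKKM} for its use in the moment problem. Induction on the number of
variables by Cauchy--Schwarz is applied to monomials in \citet[Lemma 4.3]{LN}
and \citet[Lemma 3]{KMS}. Chebyshev expansions are used to control errors in
certificates on the cube by \citet{dKV} and \citet{GdKV25}, and cubes of
different sizes are compared by \citet{BaldiSlot}. Qualitatively, Proposition
\ref{prop::pos} is a consequence of \citet[Theorem 3.9]{LN}. What we have not
seen elsewhere is its proof through Lemma \ref{lem::growth}, and the resulting
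route to \eqref{eq::outer}.

The original proof can also be shortened with known tools. One bounds all
moments, extracts a limit functional as $r\to\infty$, represents it by a
measure using \citet{BM}, and applies the usual Jensen inequality; compare the
proof of \citet[Theorem 4.2(iii)]{GuoSun}. This leaves the difficulty inside
the moment theorem and gives no rate. Lemma \ref{lem::growth} is about as long
as the moment bound alone, and one displayed line then replaces both the limit
and the moment theorem. Another approach to estimates like Proposition
\ref{prop::pos} is to construct s.o.s kernels and analyze their errors
\citep{GdKV25,GdKV26,KMS}. That takes more work, but it can give faster rates
for the standard hierarchy on the cube, where optimal rates have been announced
by \citet{Optimal}. We do not claim that our rate is sharp.

\medskip
We turn to the role of Theorem \ref{th::Putinar}, which enters only in
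\eqref{eq::inner}. Any proof of \eqref{eq::inner} must use or reprove it.
Indeed, let $\psi>0$ on $S\neq\emptyset$, and take $m=1$ and
$p=\psi(y)-x_1^2$. If some $\Lambda_{r,t}$ is nonempty, then
$\psi=\mL(p(x,y))+\mL(x_1^2)\in\qm(G)$.

Although it is not needed above, we note that Proposition \ref{prop::pos} also
reproves Theorem \ref{th::Putinar}. For this we take the Archimedean property
in its algebraic form: for each $\phi\in\RR[y]$ there is $R>0$ with
$R\pm\phi\in\qm(G)$. The equivalence of the two forms is due to Schm\"udgen;
see \citet[Theorem 1]{Schweighofer}. Rescale $y$ so that $1-y_i^2\in\qm(G)$
for all $i$. Then $1-y_i^{2r}=(1-y_i^2)\sum_{k<r}y_i^{2k}\in\qm(G)$ as well.

Let $\psi>0$ on $S$. We first make a standard reduction to a simple set
\citep[cf.][]{Schweighofer,Averkov}. The continuous function
$-\sum_jg_j\min\{g_j,0\}^2$ is nonnegative, and it is positive outside $S$. By
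compactness, adding a large multiple of it to $\psi$ gives a function that is
positive on $[-2,2]^n$. The Weierstrass theorem then provides $q_j\in\RR[y]$
and $c>0$ with
\[
h:=\psi-\sum_{j=1}^sg_jq_j^2\ge c\quad\text{on }[-2,2]^n.
\]
It suffices to show that $h\in\qm(G)$. If not, then for each large $r$,
separation in $\RR[y]_{2r}$ gives a nonzero functional $\mL$ which is
nonnegative on $\qm(G)\cap\RR[y]_{2r}$ and has $\mL(h)\le0$. The inequalities
$|\mL(\phi)|\le R\,\mL(1)$ force $\mL(1)>0$, so we may take $\mL(1)=1$. Then
$\mL\in\mP_r$ in the variables $y$, and Proposition \ref{prop::pos} gives
$\mL(h)\ge c-\delta_r\Vert h-c\Vert$. This is positive for large $r$, a
contradiction.

\section{SDP relaxations of convex semi-infinite polynomial programs}
\label{sec::opt}
Let $f\in\RR[x]$ be convex, $f^*:=\inf_\K f$ and $d_P:=\max\{\deg f,d_x\}$. For
$r\ge\lceil d_P/2\rceil$, the moment relaxation of \citet{GuoSun} has the value
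\[
f_{r,t}:=\inf\left\{\mL(f)\ \left|\ 
\begin{aligned}
&\mL\in(\RR[x]_{2r})^*,\quad\mL(1)=1,\quad
\mL(q^2)\ge0\ \ \forall q\in\RR[x]_r,\\
&\mL(\Theta_r)\le1,\quad\mL(p(x,y))\in\qm_t(G)
\end{aligned}\right.\right\}.
\]
Our argument recovers the assertions about this value in
\citet[Theorem 4.4(i),(ii)]{GuoSun}, with a rate in $r$ and with a threshold
for $t$ that does not depend on $r$.

\begin{cor}\label{cor::opt}
Let $\K$ be compact and let Assumption \ref{ass} hold.
\begin{enumerate}
\item[\upshape(i)] There is a constant $c$ such that
$f_{r,t}\ge f^*-c\log r/r$ for all $r\ge2^md_P$ and all $t$.
\item[\upshape(ii)] If $\qm(G)$ is Archimedean, then for each $\varepsilon>0$
there is $t(\varepsilon)$ such that $f_{r,t}\le f^*+\varepsilon$ for all
$t\ge t(\varepsilon)$ and $r\ge\lceil d_P/2\rceil$. Hence $f_{r,t}\to f^*$ as
$r,t\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
(i). Assume $\tau_\K=1$ and take $d=d_P$. Let $\kappa$ be a Lipschitz constant
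of $f$ on $\bQ$. For a feasible $\mL$, put $v=\mL(x)\in\bQ$ and choose
$w\in\K$ as in \eqref{eq::rate}. By Corollary \ref{cor::Jensen},
\[
\mL(f)\ge f(v)-\delta_rM(f)\ge f(w)-\delta_r\bigl(2\kappa M/\rho+M(f)\bigr),
\]
and $f(w)\ge f^*$.

(ii). By density, some Slater point $z$ has $f(z)\le f^*+\varepsilon$. By
Theorem \ref{th::Putinar}, $p(z,y)\in\qm_{t(\varepsilon)}(G)$ for some
$t(\varepsilon)$. Evaluation at $z$ is then feasible for all
$t\ge t(\varepsilon)$ and all $r$.
\end{proof}

\end{document}
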